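# The cost of a fixed frequency window in specification tests with measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The specification tests of Song and Yuan (2025) examine a deconvoluted residual-marked process on a fixed compact set of frequencies. We ask how much is lost by ignoring all other frequencies. For polynomial null models, we compare the sample size that the tests need with the sample size $N$ needed by an oracle who knows the alternative. With normal errors and a bounded regressor, $N^{2+o(1)}$ observations suffice, uniformly over alternatives on which no smoothness is imposed, and the exponent 2 is exact. The next term of the expansion is also exact, and depends on the frequency set only through its logarithmic capacity. For regressor tails $e^{-|x|^q}$ and errors supersmooth of order $\gamma\le2$, a polynomial bound exists if and only if $1/q+1/\gamma<1$. In the normal, bounded case the tests are adaptively rate optimal against Sobolev alternatives of order $s$, and miss the minimax constant by exactly $2^s$. A different integrating measure removes this factor and needs only $N^{1+o(1)}$ observations. Unknown error distributions are also treated.

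## 1 Introduction

Several specification tests are available for regression models with a mismeasured regressor; see, e.g., Hall and Ma (2007), Song (2008), Otsu and Taylor (2021), Dong and Taylor (2022), and Song and Yuan (2025, 2026). They are usually divided into global tests, which do well against low-frequency alternatives, and local smoothing tests, which do well against high-frequency ones. The division comes from the error-free theory of Fan and Li (2000). In that theory a test can be efficient in only finitely many directions (Janssen, 2000), and optimal uniform power is obtained by smoothing (Horowitz and Spokoiny, 2001).

Song and Yuan (2025) construct global tests of the integrated conditional moment (ICM) type of Bierens (1982). They estimate the Fourier transform of the regression residual on a compact set $\Pi$, project out the effect of parameter estimation, and calibrate by a multiplier bootstrap. They establish power against fixed alternatives, and against $n^{-1/2}$ alternatives in a fixed direction. These results do not show how the tests compare with their competitors when the direction varies, nor how $\Pi$ matters.

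Without measurement error the comparison is as bad as possible. As $k$ grows, a departure $\cos(kx)$ remains easy to detect for someone who knows $k$, while its signal on $\Pi$ vanishes. Measurement error, however, hides high frequencies from every test. This raises the question studied here: *is there a type of measurement error under which everything detectable is already visible on $\Pi$, at a polynomial cost in sample size?*

There is, and we determine the cost. Let $n_\Pi(P)$ be the sample size that the tests need at an alternative $P$, and let $N(P)$ be the sample size needed by the best test designed for $P$. For $N(0,\sigma^2)$ errors, a regressor supported on an interval of length $2\ell$, and $\Pi=[-T,T]$, the worst case is
$$
n_\Pi=N^2\exp\left\{\Big(2\log\frac{\ell}{\sigma^2T}+o(1)\Big)\frac{\log N}{\log\log N}\right\}.
$$
We also characterize when a polynomial bound exists, give an integrating measure with exponent one, and derive exact separation constants. To our knowledge, these are the first uniform efficiency results for deconvoluted ICM tests.

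The closest earlier work is on deconvolution. Butucea (2007) obtains minimax testing rates for densities on the whole line using kernel statistics. Meister (2007) estimates a compactly supported density by extrapolating its characteristic function from a fixed interval. We use that idea, in the truncated polynomial form familiar from Demanet and Townsend (2019). Bounding a chi-square distance between normal mixtures by moments goes back at least to Cai and Low (2011), and we use the version in Wu and Yang (2020). Jung and Gao (2026) balance a truncated moment expansion in a similar way to compare the Hellinger and total variation distances of normal mixtures. Our comparison is between the information in the whole sample and the information on $\Pi$, alternative by alternative.

Section 2 describes the tests and the benchmark. Section 3 contains the main results, Section 4 treats an unknown error distribution, and Section 5 concludes. All proofs are in the appendices.

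## 2 The testing framework

### 2.1 The testing problem

We observe $n$ independent copies of $(Y,W)$, where $W=X+\epsilon$ and $\epsilon$ is independent of $(Y,X)$. The characteristic function $\phi$ of $\epsilon$ is known, except in Section 4. Let $P$ be the law of $(Y,X)$, let $m(x)=\mathbb E[Y|X=x]$, and put $u(x)=(1,x,\dots,x^d)^\top$. As in Hall and Ma (2007), and in the simulations of Song and Yuan (2025), the null hypothesis is
$$
H_0:\ m(X)=\theta^\top u(X)\quad\text{a.s. for some }\theta .
$$
Write $\Sigma=\mathbb E[u(X)u(X)^\top]$ and $G(\xi)=\mathbb E[u(X)e^{\mathrm iX\xi}]$. The departure from the null and its transform are
$$
\Delta_P=m-u^\top\Sigma^{-1}\mathbb E[u(X)Y],\qquad S_P(\xi)=\mathbb E\big[\Delta_P(X)e^{\mathrm iX\xi}\big].
$$

Define $a_j(w;\xi)=(-\mathrm i\partial_\xi)^j\{e^{\mathrm iw\xi}/\phi(\xi)\}$, so that
$$
\mathbb E[a_j(W;\xi)\mid Y,X]=X^je^{\mathrm iX\xi}.\tag{2.1}
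$$
Let $a=(a_0,\dots,a_d)^\top$ and $B(w)=(a_{j+l}(w;0))_{0\le j,l\le d}$, and set
$$
H_i=\big(Y_ia_0(W_i;\cdot),\ Y_ia(W_i;0),\ B(W_i),\ a(W_i;\cdot)\big),\qquad \Psi(h_1,h_2,h_3,h_4)=h_1-h_2^\top h_3^{-1}h_4 .
$$
With $\bar H$ the sample mean, the projected process and its bootstrap version are
$$
S_n^{pro}=\Psi(\bar H),\qquad S_n^{pro,*}=\frac1n\sum_{i=1}^nV_i\,\Psi'(\bar H)H_i.\tag{2.2}
$$
The multipliers $V_i$ are i.i.d. with mean zero and variance one, and are independent of the data. By (2.1), $\Psi(\mathbb EH_i)=S_P$.

These are the processes of Song and Yuan (2025) for this null, with the estimator of Cheng and Schneeweiss (1998). Indeed, integrating $x^je^{\mathrm ix\xi}$ against their deconvolution kernel gives $a_j$ with $1/\phi(\xi)$ replaced by $K^{\rm ft}(b\xi)/\phi(\xi)$. For their flat-top kernel, $K^{\rm ft}(b\xi)=1$ near $\Pi\cup\{0\}$ once the bandwidth $b$ is small.

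The KS and CvM tests use the supremum norm and the $L^2$ norm on $\Pi$, respectively. Each rejects when the norm of $S_n^{pro}$ exceeds the conditional $(1-\alpha)$-quantile of the norm of $S_n^{pro,*}$, and accepts if the process is undefined. The term *window test* refers to either of them.

### 2.2 An oracle benchmark

Fix the density $f_X$ of $X$ and constants $0<\alpha<\beta<1$, $M\ge1$ and $0<\eta\le1/4$. Let $\mathcal P$ be the set of laws with $X\sim f_X$ and $\mathbb EY^4\le2M$. Let $\mathcal P_0$ consist of those with $\Delta_P=0$. For an alternative $P$, define two sample sizes.

- $N(P)$ is the smallest $n$ at which some test of level $\alpha$ over $\mathcal P_0$ has power at least $\beta$ at $P$. This test may depend on $P$.
- $n_\Pi(P)$ is the smallest $n$ from which on the window test has power at least $\beta$ at $P$.

The response must contain some noise for the comparison to be meaningful. Otherwise $Y$ could encode $X$, and the oracle would face no measurement error. Let $Z\sim N(0,1)$. We write $P\in\mathcal A$ if $X\sim f_X$, $\mathbb EY^4\le M$, $\Delta_P\ne0$, and, for almost every $x$,
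$$
P(Y\in\cdot\mid X=x)\ge\eta\,(Q_x^++Q_x^-),\qquad|\Delta_P(x)|\le2\eta\tau.\tag{2.3}
$$
Here $Q_x^\pm$ is the law of $\kappa(x+\eta Z)+\zeta\pm\tau$. The numbers $\kappa\in\mathbb R$ and $\tau\in[\eta,1/\eta]$, and the law of the independent variable $\zeta$, may depend on $P$. Let $\mathcal A_0$ be the subclass in which one can take $\kappa=0$.

For small $\eta$, the first condition holds with $\kappa=0$ if the conditional density of $Y$ is bounded below on a fixed interval. The same is true for a binary response whose probabilities stay away from zero. A nonzero $\kappa$ accommodates bounded departures from a straight line with normal disturbances and an unbounded regressor. The second condition restricts only the amplitude of $\Delta_P$, which may be discontinuous and may oscillate arbitrarily fast.

The quantity of interest is the *efficiency exponent*
$$
\rho=\limsup_{P\in\mathcal A,\ N(P)\to\infty}\frac{\log n_\Pi(P)}{\log N(P)} .
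$$

## 3 Asymptotic theory

### 3.1 The efficiency exponent

**Assumption 3.1.**

(i) $\Pi$ is a finite union of nondegenerate compact intervals.

(ii) $\epsilon$ has a density and moments of all orders, $\phi$ has no zero on $\Pi$, and
$$
\gamma:=\liminf_{t\to\infty}\frac{\log\log(1/|\phi(t)|)}{\log t}\le2.\tag{3.1}
$$

(iii) Either $C^{-1}e^{-C|x|^q}\le f_X(x)\le Ce^{-|x|^q/C}$ on $\mathbb R$ for some $C$ and some $q\in(1,\infty)$, or $f_X$ is supported on an interval of length $2\ell$ and is bounded away from zero there. In the second case we put $q=\infty$.

Assumption 3.1(ii) covers both error classes of Song and Yuan (2025). Their ordinary smooth errors have $\gamma=0$, and normal errors have $\gamma=2$. We call $\epsilon$ a *normal scale mixture* if it is $N(0,A)$ given a random $A>0$. Examples are the normal and Laplace laws, and $\phi(t)=\exp\{1-(1+t^2)^{\gamma/2}\}$ for $0<\gamma<2$. Define
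$$
\rho_*=\frac{1-1/q}{1-1/q-1/\gamma}\quad\text{if }\ \frac1q+\frac1\gamma<1,\qquad\rho_*=\infty\quad\text{otherwise}.
$$

**Theorem 3.1.** *Suppose that Assumption 3.1 holds. Then $\rho_*\le\rho\le2\rho_*$. In particular, $\rho$ is finite if and only if $1/q+1/\gamma<1$. If $\epsilon$ is a normal scale mixture, then $\rho=\rho_*$.*

**Corollary 3.1.** *For normal errors, $\rho=2$ if $X$ is bounded, $\rho=2(q-1)/(q-2)$ if $2<q<\infty$, and $\rho=\infty$ if $q\le2$. For ordinary smooth errors, $\rho=\infty$.*

Thus, with normal errors and a bounded regressor, no test with controlled size can manage with much less than the square root of the sample that the window test needs. This holds at every alternative in $\mathcal A$, however short $\Pi$ is. The exponent arises as follows. A departure orthogonal to the polynomials of degree below $k$ leaves a signal of roughly $1/k!$ on $\Pi$, and of roughly $1/\sqrt{k!}$ in the data as a whole.

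The condition $1/q+1/\gamma<1$ is that of Morgan's (1934) uncertainty principle. A normal regressor with normal errors, the usual simulation design, lies exactly on its boundary.

The inequality behind the upper bound does not need a polynomial null. Let $\epsilon$ be a normal scale mixture with $\rho_*<\infty$, and let $g$ be any function such that (2.3) holds with $m-g$ in place of $\Delta_P$. Lemmas C.2–C.4 produce a law with regression function $g$ whose observable chi-square distance from $P$ is at most
$$
C_\delta\Big(\int_\Pi\big|\mathbb E[(Y-g(X))e^{\mathrm iX\xi}]\big|^2d\xi\Big)^{1/\rho_*-\delta}
$$
for every small $\delta>0$.

### 3.2 The choice of the window

The exponent does not depend on $\Pi$, but the next term does. Let $c_\Pi$ be the logarithmic capacity of $\Pi\cup(-\Pi)$.

**Theorem 3.2.** *Suppose that Assumption 3.1 holds with $q=\infty$ and $\epsilon\sim N(0,\sigma^2)$. Then*
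$$
\limsup_{P\in\mathcal A_0,\ N(P)\to\infty}\ \frac{\log\log N(P)}{\log N(P)}\,\log\frac{n_\Pi(P)}{N(P)^2}=2\log\frac{\ell}{2\sigma^2c_\Pi}.
$$

Windows are therefore ranked by capacity and not by length. For $\Pi=[T_1,T_2]$ with $T_1\ge0$, we have $c_\Pi=\frac12(T_2^2-T_1^2)^{1/2}$. For $\Pi=[-T,T]$ there is a critical width. If $T>\ell/\sigma^2$, then $n_\Pi=o(N^2)$ uniformly on $\mathcal A_0$. If $T<\ell/\sigma^2$, then $n_\Pi/N^2$ is unbounded.

### 3.3 The choice of the integrating measure

Song and Yuan (2025) use the uniform measure on $\Pi$ and note that other measures are hard to select. The benchmark suggests a choice that does not involve $f_X$. The *weighted test* uses (2.2) on all of $\mathbb R$, with the norm
$$
\|S\|_w^2=\int_{\mathbb R}|S(\xi)|^2\,|\phi(\xi)|^{2d+4}\,d\xi .
$$
For normal errors this is a normal integrating measure. Let $n_w(P)$ be the corresponding sample size.

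**Theorem 3.3.** *Suppose that Assumption 3.1 holds and that $\epsilon$ is a normal scale mixture with $\gamma>0$. The rejection probability of the weighted test tends to $\alpha$ under every $P\in\mathcal P_0$ with $\mathbb E(Y-m(X))^2>0$. Furthermore:*

*(i) If (3.1) is a limit and $1/q+1/\gamma<1$, then $n_w(P)\le C_\delta N(P)^{1+\delta}$ for all $\delta>0$ and $P\in\mathcal A$.*

*(ii) If $\epsilon$ is normal, then for every $q>1$ there is a $C$ such that $n_w(P)\le CN(P)^C$ on $\mathcal A$.*

In case (i), a single bandwidth-free test matches the oracle at every alternative in $\mathcal A$, up to a factor $N^{o(1)}$. Part (ii) restores a polynomial bound for a normal regressor.

### 3.4 Smooth alternatives

Let $\|\cdot\|_X$ be the $L^2(f_X)$ norm, and fix an integer $s\ge1$ and $L>0$. The *separation radius* of a test is the infimum of those $r$ for which its power is at least $\beta$ on
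$$
\{P\in\mathcal A:\ \|\Delta_P^{(s)}\|_X\le L,\ \|\Delta_P\|_X\ge r\},
$$
where derivatives are weak. Write $r_n^\Pi$ and $r_n^w$ for the radii of the window and weighted tests. Write $r_n^*$ for the infimum over all tests of level $\alpha$ on $\mathcal P_0$.

**Theorem 3.4.** *Suppose that Assumption 3.1 holds with $q=\infty$, and that $f_X$ is $C^s$ on its support. Let $\epsilon$ be a normal scale mixture for which (3.1) is a limit and $\gamma>1$. Then*
$$
r_n^\Pi\sim L\Big(\frac{2\ell\log\log n}{\log n}\Big)^s,\qquad r_n^*\sim\Big(1-\frac1\gamma\Big)^sr_n^\Pi,\qquad\limsup_{n\to\infty}\frac{r_n^w}{r_n^*}\le1 .
$$

The window test thus attains the minimax rate without smoothing and without knowledge of $s$ or $L$. For normal errors it loses exactly the factor $2^s$. The rate is faster than the whole-line rate $(\log n)^{-s/\gamma}$ of Butucea (2007), because the regressor is bounded.

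## 4 Case of unknown measurement error distribution

Suppose that we also observe $W^r=X+\epsilon^r$, where $\epsilon^r$ is a copy of $\epsilon$ independent of $(Y,X,\epsilon)$. Following Delaigle, Hall and Meister (2008), Song and Yuan replace $\phi$ by
$$
\hat\phi(\xi)=\Big|\frac1n\sum_{i=1}^n\cos\{\xi(W_i-W_i^r)\}\Big|^{1/2}.
$$
By Leibniz's rule, the resulting process again has the form $\Psi(\bar H)$, for a new map $\Psi$. The vector $H$ now collects

- the functions $Ye^{\mathrm iW\xi}$, $W^je^{\mathrm iW\xi}$ and $\partial_\xi^j\cos\{\xi(W-W^r)\}$ on $\Pi$, for $j\le d$;
- the numbers $YW^j$, $W^j$ and $(W-W^r)^j$, for $j\le2d$.

We calibrate with $n^{-1}\sum_iV_i\Psi'(\bar H)(H_i-\bar H)$. Unlike the bootstrap of Song and Yuan, this also perturbs $\hat\phi$, whose sampling error enters their limiting process. Redefine $n_\Pi(P)$ for this test. Redefine $N(P)$ for an oracle who observes $(Y,W,W^r)$ and knows the error law.

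**Theorem 4.1.** *Suppose that Assumption 3.1 holds and that $\epsilon$ is a normal scale mixture. The rejection probability tends to $\alpha$ under every $P\in\mathcal P_0$ with $\mathbb E(Y-m(X))^2>0$. Furthermore, $\rho=\rho_*$, and Theorem 3.2 holds with $\sigma^2/2$ in place of $\sigma^2$ on its right-hand side.*

Estimating the error law therefore has no effect at either order. The constant changes only because the oracle can average the two measurements.

## 5 Conclusion

When the measurement error is smooth enough relative to the tails of the regressor, a fixed frequency window detects every alternative in $\mathcal A$ at a polynomial cost in sample size. For normal errors and a bounded regressor the cost is a square, the window enters through its capacity, and a normal integrating measure reduces the exponent to one.

Our results on the tests themselves are for polynomial nulls. For errors that are not normal scale mixtures, a finite exponent is determined only within a factor of two. The expansions are in $1/\log\log N$, so they should not be read as finite-sample approximations. Nonlinear nulls and multivariate regressors are natural next cases.

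## A Definitions and classical facts

Assumption 3.1 is in force throughout. Constants $C$ may change from line to line, but never depend on $P$, $\Delta$, $n$, $j$ or $k$. Put $\omega=1-1/q$ and $\tilde X=X-\mathbb EX$. The tail condition gives
$$
\mathbb E|\tilde X|^j/j!\le(Cj^{-\omega})^j,\qquad j\ge1.\tag{A.1}
$$
By (2.3), $|\Delta_P|\le2$ on $\mathcal A$. For any real function $\Delta$ with $|\Delta|\le2$, define
$$
S(\xi)=\mathbb E[\Delta(X)e^{\mathrm iX\xi}],\qquad\mu_j=\mathbb E[\Delta(X)\tilde X^j],\qquad D_\nu=\sum_{j\ge0}\frac{|\mu_j|\,j^{\nu j}}{j!},
$$
with $0^0=1$. Taking $Z$ independent of $(X,\epsilon)$, define
$$
I=\mathbb E\big\{\mathbb E[\Delta(X)\mid W,X+\eta Z]^2\big\},\qquad I_0=\mathbb E\big\{\mathbb E[\Delta(X)\mid W]^2\big\}.
$$
By (A.1), $S$ is entire, and for real $\xi$,
$$
\Big|e^{-\mathrm i\xi\mathbb EX}S(\xi)-\sum_{j<k}\frac{\mu_j(\mathrm i\xi)^j}{j!}\Big|\le2(C|\xi|k^{-\omega})^k.\tag{A.2}
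$$
In particular, $S$ cannot vanish on an interval unless $\Delta(X)=0$ a.s.

Suppose that $\mathbb E[\Delta(X)u(X)]=0$ and $|\Delta|\le2\eta$. Let $P^\Delta$ be the law with $X\sim f_X$, $Y\in\{-1,1\}$ and $m=\Delta$. If $\Delta\ne0$, then $P^\Delta\in\mathcal A_0$, with $\zeta=0$ and $\tau=1$.

We use the following facts; see Ransford (1995, Section 5.5), Szegő (1975) and Nevai (1979). Here $Q$ is a complex polynomial of degree below $k$, $J$ is a nondegenerate compact interval, and $E$ is a finite union of such intervals.

**(F1)** (Nikolskii) $\sup_J|Q|\le k|J|^{-1/2}\|Q\|_{L^2(J)}$.

**(F2)** (Bernstein–Walsh) $|Q(z)|\le e^{kg_E(z)}\sup_E|Q|$ on $\mathbb C$. The Green function $g_E\ge0$ is continuous, and $g_E(z)=\log|z|-\log\operatorname{cap}E+o(1)$ at infinity. With (F1) and Cauchy's estimate, it follows that all coefficients of $Q$ are bounded by $C_J^k\|Q\|_{L^2(J)}$.

**(F3)** The monic polynomial of degree $k$ with least supremum norm on $E$ is unique. Its zeros lie in the convex hull of $E$, and its norm is $e^{o(k)}(\operatorname{cap}E)^k$. For an interval of length $2\ell$, the norm is $2(\ell/2)^k$.

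**(F4)** Let $J_k^{(l)}$ be the orthonormal polynomials for the weight $(1-x^2)^l$ on $[-1,1]$. For $l\ge1$,
$$
\{(1-x^2)^lJ_k^{(l)}\}'=-\sqrt{(k+1)(k+2l)}\,(1-x^2)^{l-1}J_{k+1}^{(l-1)}.
$$
For $l\ge0$, the measures $(J_k^{(l)})^2(1-x^2)^l\,dx$ converge weakly to the arcsine law as $k\to\infty$.

**(F5)** For $k\ge s$, the $L^2[-1,1]$ distance of a function $f$ from the polynomials of degree below $k$ is at most $\{(k-s)!/(k+s)!\}^{1/2}\|f^{(s)}\|_2$.

## B Proofs of theorems

**Proof of Theorem 3.1.**

*Upper bounds.* We may assume $\rho_*<\infty$. Take $1/\gamma<\nu<\omega$ and $P\in\mathcal A$, and let $\varepsilon=\|S_P\|_{L^2(\Pi)}$. Lemma C.1(a) gives $n_\Pi(P)\le C\varepsilon^{-2}$. Lemma C.4, with $\lambda=0$ and $J\subset\Pi$, gives $D_\nu\le C\varepsilon^{(\omega-\nu)/\omega-\delta}$.

By Lemmas C.2 and C.3, $1/N(P)\le CD_\nu^{1-\delta}$ in general, and $1/N(P)\le CD_\nu^2$ for normal scale mixtures. Letting $\delta\downarrow0$ and $\nu\downarrow1/\gamma$ yields $\rho\le2\rho_*$ and $\rho\le\rho_*$, respectively.

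*Lower bound.* Consider the support of $X$ if $q=\infty$, and the interval $[0,k^{1/q}]$ otherwise. On it, $f_X\ge e^{-C_1k}$ for some $C_1>0$. Divide it into $k+1$ cells of equal length $h\asymp k^{-\omega}$. Let $p_k$ equal $(-1)^j\binom kj2^{-k}$ on cell $j=0,\dots,k$, and zero elsewhere.

Put $\Delta_k=e^{-2C_1k}p_k/f_X$. Then $\sup|\Delta_k|\to0$, and the transform $S_k$ of $\Delta_k$ satisfies
$$
|S_k(\xi)|=e^{-2C_1k}\,\frac{2}{|\xi|}\,\Big|\sin\frac{h\xi}2\Big|^{k+1}.
$$
It has a zero of order $k$ at the origin. Hence $\Delta_k$ is orthogonal to $u$, and $P_k=P^{\Delta_k}\in\mathcal A_0$, for large $k$. Lemma C.2 shows that $N(P_k)\to\infty$. Since $\sup_\Pi|S_k|\le C^kk^{-\omega k}$, Lemma C.1(c) gives
$$
\log n_\Pi(P_k)\ge(2\omega-o(1))\,k\log k.
$$

Now fix $0<\lambda<\min(1/\gamma,\omega)$. By (3.1), there are arbitrarily large $t$ with $|\phi(t)|\ge\exp(-t^{1/\lambda})$. For such $t$, take $k=\lceil t^{1/\lambda}\rceil$. Then $ht\asymp k^{\lambda-\omega}\to0$, so
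$$
|\phi(t)S_k(t)|\ge C^{-k}k^{-(\omega-\lambda)k}.
$$
Lemma C.2 gives $\log N(P_k)\le(2(\omega-\lambda)+o(1))k\log k$ along these $k$. Thus $\rho\ge\omega/(\omega-\lambda)$. Let $\lambda\uparrow\min(1/\gamma,\omega)$. ∎

**Proof of Theorem 3.2.** Put $E=\Pi\cup(-\Pi)$, and let $\Lambda$ be the claimed limit. Define
$$
\varepsilon_k=\frac{(\ell c_\Pi/2)^k}{k!},\qquad N_k=k!\Big(\frac{2\sigma}\ell\Big)^{2k}.
$$
Then $\varepsilon_k^{-2}=N_k^2e^{\Lambda k}$ and $k\sim\log N_k/\log\log N_k$. We also use the fact that $x\mapsto2x+cx/\log x$ is eventually increasing for every real $c$.

*Step 1: moments.* Let $P\in\mathcal A_0$ and $\varepsilon=\|S_P\|_{L^2(\Pi)}$. If $\varepsilon$ stays away from zero, then $n_\Pi(P)$ is bounded. For the upper bound we may therefore let $\varepsilon\to0$.

Let $k$ be the largest integer with $\varepsilon\le\varepsilon_k$, so that $\varepsilon=e^{o(k)}\varepsilon_k$. Put
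$$
K=k+\lceil k/\sqrt{\log k}\rceil,\qquad Q(z)=\sum_{j<K}\frac{\mu_j(\mathrm iz)^j}{j!}.
$$
The remainder of order $K$ in (A.2) is at most $C^ke^{-k\sqrt{\log k}}/k!\le\varepsilon$ on $\Pi$. The $\mu_j$ are real, so $|Q(-\xi)|=|Q(\xi)|$ for real $\xi$. Hence (F1) gives $\sup_E|Q|\le CK\varepsilon$.

Apply (F2) and Cauchy's estimate on the circle of radius $R=\log k$. Since $R^{K-k}=e^{o(k)}$,
$$
|\mu_j|\le e^{o(k)}\Big(\frac\ell2\Big)^k\frac{j!}{k!}R^{k-j}\qquad\text{uniformly in }j\le k.\tag{B.1}
$$

*Step 2: information.* The support of $\tilde X$ is an interval of length $2\ell$ inside $[-2\ell,2\ell]$. Let $x_1,\dots,x_k$ be the zeros of its extremal polynomial in (F3), and put $\pi_i(x)=\prod_{l\le i}(x-x_l)$. Then $|\pi_k(\tilde X)|\le2(\ell/2)^k$.

The coefficient of $x^j$ in $\pi_i$ is bounded by $\binom ij(2\ell)^{i-j}$. By (B.1) and the inequality $k!/i!\ge(k/e)^{k-i}$, for $i<k$,
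$$
\big|\mathbb E[\Delta_P(X)\pi_i(\tilde X)]\big|\le e^{o(k)}\Big(\frac\ell2\Big)^k\frac{i!}{k!}R^{k-i}e^{2\ell R}\le e^{o(k)}\Big(\frac\ell2\Big)^k\Big(\frac{eR}k\Big)^{k-i}.
$$

Let $\Phi(z)=(z^j\sigma^{-j}/\sqrt{j!})_{j\ge0}$. This is an entire function with values in the square-summable sequences, and $\|\Phi(z)\|=e^{|z|^2/(2\sigma^2)}$. Lemma C.3(d) states that $I_0^{1/2}\le C\|\mathbb E[\Delta_P(X)\Phi(\tilde X)]\|$. Newton's interpolation formula reads
$$
\Phi(x)=\sum_{i<k}\Phi[x_1,\dots,x_{i+1}]\,\pi_i(x)+\Phi[x_1,\dots,x_k,x]\,\pi_k(x).
$$
Cauchy's formula on $|z|=2\ell+\sigma\sqrt k$ bounds the divided difference of order $i\le k$ by $e^{k/2+o(k)}(\sigma\sqrt k)^{-i}$. Therefore
$$
I_0^{1/2}\le e^{o(k)}\Big(\frac{\ell\sqrt e}{2\sigma\sqrt k}\Big)^k\sum_{i\le k}\Big(\frac{e\sigma R}{\sqrt k}\Big)^{k-i}=e^{o(k)}N_k^{-1/2}.
$$
Lemmas C.1(a) and C.2 now give $n_\Pi(P)\le e^{o(k)}\varepsilon_k^{-2}$ and $N(P)\ge e^{o(k)}N_k$. By the monotonicity noted above, the limit superior is at most $\Lambda$.

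*Step 3: sharpness.* Translations do not affect the moduli of Fourier transforms, so we describe the construction for the support $[-\ell,\ell]$. For large even $k$, let $Q_k$ be $\xi^{2d+2}$ times the extremal polynomial of degree $k-2d-2$ for $E$. By (F3), $Q_k$ is real, even and monic. Its zeros lie in a fixed interval $[-T,T]$, and $\sup_E|Q_k|\le e^{o(k)}c_\Pi^k$. Define
$$
b_k(x)=\frac{(\ell^2-x^2)_+^k}{(2\ell)^kk!},\qquad p_k=Q_k(\mathrm i\partial_x)b_k,\qquad\Delta_k=e^{-k^{2/3}}p_k/f_X .
$$

By Rodrigues' formula, $b_k^{(k)}$ is a rescaled Legendre polynomial on $[-\ell,\ell]$, bounded by one. Repeated integration gives $|b_k^{(k-j)}|\le(2\ell)^j/j!$. Thus $p_k$ is real and
$$
|p_k|\le\sum_j\binom kj\frac{(2\ell T)^j}{j!}\le e^{C\sqrt k}.
$$
So $\sup|\Delta_k|\to0$. Moreover $S_k=e^{-k^{2/3}}Q_kb_k^{\rm ft}$, where $b_k^{\rm ft}(\xi)=\int b_k(x)e^{\mathrm ix\xi}dx$, and this vanishes to order above $d$ at zero. Hence $P_k=P^{\Delta_k}\in\mathcal A_0$ and $N(P_k)\to\infty$.

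We have $|b_k^{\rm ft}|\le b_k^{\rm ft}(0)=e^{o(k)}(\ell/2)^k/k!$. It follows that $\sup_\Pi|S_k|\le e^{o(k)}\varepsilon_k$, and Lemma C.1(c) gives $n_\Pi(P_k)\ge e^{o(k)}\varepsilon_k^{-2}$.

Take $t=\sqrt k/\sigma$. A variable with density proportional to $b_k$, multiplied by $\sqrt k$, converges in law to $N(0,\ell^2/2)$. Hence $b_k^{\rm ft}(t)/b_k^{\rm ft}(0)\to e^{-\ell^2/(4\sigma^2)}$. Also $|Q_k(t)|\ge(t-T)^k$ and $\phi(t)=e^{-k/2}$. Together these give $|\phi(t)S_k(t)|\ge e^{o(k)}N_k^{-1/2}$, so $N(P_k)\le e^{o(k)}N_k$ by Lemma C.2. By the same monotonicity, the limit superior is at least $\Lambda$. ∎

**Proof of Theorem 3.3.** The statement on the level is Lemma C.1(b) for a constant sequence. Let $P\in\mathcal A$ and $\varepsilon=\|S_P\|_w$, so that $n_w(P)\le C\varepsilon^{-2}$ by Lemma C.1(a).

(i) Take $0<\lambda<1/\gamma<\nu<\omega$. The function $\phi$ is positive and decreasing on $[0,\infty)$, and (3.1) is a limit. Hence $\phi\ge C^{-1}e^{-k}$ on $[0,k^\lambda]$, and
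$$
\|S_P(k^\lambda\,\cdot)\|_{L^2[0,1]}\le C^k\|S_P\|_w\qquad\text{for all }k\ge1.\tag{B.2}
$$
Lemmas C.2, C.3(c) and C.4 give $1/N(P)\le C\varepsilon^{2(\omega-\nu)/(\omega-\lambda)-2\delta}$. The exponent can be made arbitrarily close to 2.

(ii) By (i) we may assume $q<\infty$. Then $f_X$ is bounded, so $\int|S_P|^2\le C$. Let $1/v=\sigma^{-2}+\eta^{-2}$. The double integral in Lemma C.3(a) is a constant multiple of $\int|S_P(\xi)|^2e^{-v\xi^2}d\xi$. By Hölder's inequality, this is at most $C\varepsilon^{2v/\{(d+2)\sigma^2\}}$. Apply Lemma C.2. ∎

**Proof of Theorem 3.4.** Here $\omega=1$.

*Upper bounds.* Take $\lambda=0$ for the window test. Take $0<\lambda<1/\gamma$ for the weighted test and for its level-$\alpha$ version in Lemma C.1(a). If the power at $P$ is below $\beta$, that lemma bounds the relevant norm of $S_P$ by $Cn^{-1/2}$. Let
$$
k=\Big\lfloor\frac{\log n}{2(1-\lambda)\log\log n}\Big\rfloor ,
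$$
so that $n^{-1/2}\le k^{-(1-\lambda)k}$ for large $n$. By (C.2), together with (B.2) when $\lambda>0$, and by $j!\le k^j$,
$$
|\mu_j|\le C^kk^{-(1-\lambda)(k-j)},\qquad j<k.
$$
For $j<k'=k-\lceil k/\sqrt{\log k}\rceil$, this is at most $C^ke^{-(1-\lambda)k\sqrt{\log k}}$. By the coefficient bound in (F2), the $L^2(f_X)$ projection of $\Delta_P$ on the polynomials of degree below $k'$ has norm $o(k^{-s})$. Lemma C.5(a) then gives
$$
\|\Delta_P\|_X\le o(k^{-s})+(1+\delta)(\ell/k')^s\,(L+C_\delta\|\Delta_P\|_X).
$$
So the radius is at most $(1+o(1))L(\ell/k)^s$. Taking $\lambda=0$ bounds $r_n^\Pi$. Letting $\lambda\uparrow1/\gamma$ bounds $r_n^w$ and $r_n^*$.

*Lower bounds.* Take $\Delta_k$ from Lemma C.5(b). Its moments $\mu_j$ vanish for $j<k$. By (A.1) and (A.2), for $1/\gamma<\nu<1$,
$$
\sup_\Pi|S_k|\le C^kk^{-k},\qquad D_\nu\le C^kk^{-(1-\nu)k}.
$$
If $k=\lceil(1+\delta)\log n/(2\log\log n)\rceil$, then $n\sup_\Pi|S_k|^2\to0$. By Lemma C.1(b), the power of the window test at $P^{\Delta_k}$ tends to $\alpha$.

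If $k=\lceil(1+\delta)\log n/\{2(1-\nu)\log\log n\}\rceil$, then $nD_\nu^2\to0$. By Lemmas C.2 and C.3(c), eventually $N(P^{\Delta_k})>n$, so no level-$\alpha$ test has power $\beta$.

In each case the radius is at least $\|\Delta_k\|_X\ge(1-\delta)L(\ell/k)^s$. Let $\delta\downarrow0$ and $\nu\downarrow1/\gamma$. ∎

**Proof of Theorem 4.1.** Lemma C.1 covers this test, and its part (b) gives the level.

The upper bound on $N(P)$ in Lemma C.2 remains valid, since the oracle may discard $W^r$. The lower bound holds, by the same proof, with $W^r$ added to the conditioning variables in $I$ and $I_0$. In the proof of Lemma C.3(c), condition also on the mixing variance $A^r$ of $\epsilon^r$. Then $1/v=1/A+1/A^r+\eta^{-2}$, which satisfies the same moment bounds. The proof of Theorem 3.1 now gives $\rho=\rho_*$.

For normal errors, $W-W^r$ is independent of $(Y,X,W+W^r)$. The oracle's problem is therefore that of a single measurement with error variance $\sigma^2/2$. The proof of Theorem 3.2 uses the window test only through Lemma C.1, so it applies with this variance. ∎

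## C Lemmas and proofs

**Lemma C.1.** *Consider the window test, the weighted test under the conditions of Theorem 3.3, or the test of Theorem 4.1. Let $\|\cdot\|$ be its norm.*

*(a) The power at $P\in\mathcal P$ is at least $\beta$ whenever $n\|S_P\|^2\ge C$. The same holds with a fixed critical value $C_0n^{-1/2}$, which has level $\alpha$ on $\mathcal P_0$ if $C_0$ and $n$ are large.*

*(b) Let $P_k\in\mathcal P$ converge in total variation to $P_\infty\in\mathcal P_0$, with $P_k\le2P_\infty$ and $\mathbb E_{P_\infty}(Y-m(X))^2>0$. If $n_k\to\infty$ and $n_k\|S_{P_k}\|^2\to0$, then the rejection probability at $(P_k,n_k)$ tends to $\alpha$.*

*(c) If $P_k=P^{\Delta_k}$, $\sup|\Delta_k|\to0$ and $k\sup_\Pi|S_{P_k}|^2\to0$, then eventually $n_\Pi(P_k)\ge(k\sup_\Pi|S_{P_k}|^2)^{-1}$.*

*Proof.* Regard the function-valued coordinates of $H$ as elements of the Sobolev space $W^{1,2}(\Pi)$, or of the weighted $L^2$ space for the weighted test. Then $H$ lies in a separable real Hilbert space, with norm $|\cdot|$.

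We have $\sup_{\mathcal P}\mathbb E|H|^2<\infty$, because $\mathbb EY^4\le2M$ and the measurements have all moments. In the weighted case this also uses $|a_j(w;\xi)|\le C(1+|w|)^j\phi(\xi)^{-j-1}$ for $j\le d$, and $\int\phi^2<\infty$.

The map $\Psi$ has bounded first and second derivatives, for the norm $\|\cdot\|$, within a fixed distance of the set $\{\mathbb E_PH:P\in\mathcal P\}$. For (2.2) this holds because $\Sigma$ is fixed and invertible. In Section 4 we use in addition that $W^{1,2}(\Pi)$ is a Banach algebra, and that $\mathbb E\cos\{\xi(W-W^r)\}=\phi(\xi)^2$ is bounded away from zero on $\Pi$. In all cases $\Psi(\mathbb E_PH)=S_P$.

(a) By Markov's inequality, the event
$$
|\bar H-\mathbb EH|\le Cn^{-1/2},\qquad n^{-1}\sum_i|H_i|^2\le C
$$
has probability at least $\max(\beta,1-\alpha)$. On it, for $n\ge n_0$, we have $\|\Psi(\bar H)-S_P\|\le Cn^{-1/2}$. On the same event the bootstrap norm has conditional second moment at most $C/n$, so the critical value is at most $Cn^{-1/2}$. This proves (a). The requirement $n\ge n_0$ is absorbed in $C$, since $\|S_P\|$ is bounded.

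(b) By domination, $|H|^2$ is uniformly integrable under the $P_k$, and the means and covariances of $H$ converge. Consider
$$
\sqrt n(\bar H-\mathbb EH)\qquad\text{and}\qquad n^{-1/2}\sum_iV_i(H_i-\bar H).
$$
By Lindeberg's theorem, their finite-dimensional projections have the same Gaussian limits, the second conditionally on the data and in probability. For both, the expected squared norm beyond the first $l$ basis coordinates is at most twice the corresponding second moment of $H$ under $P_\infty$. This tends to zero with $l$, so the convergence holds in the Hilbert space.

By the delta method and $n_k\|S_{P_k}\|^2\to0$, the process and its centered bootstrap version, scaled by $\sqrt n$, have the same centered Gaussian limit. In (2.2) we have $\Psi'(\bar H)\bar H=\Psi(\bar H)$. Centering therefore changes that bootstrap only by $\bar VS_n^{pro}=o_p(n^{-1/2})$.

The limit is nonzero. Indeed, under $P_\infty$, (2.1) shows that the influence function $\Psi'(\mathbb EH)(H-\mathbb EH)$ has conditional mean
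$$
(Y-m(X))\{e^{\mathrm iX\xi}-u(X)^\top\Sigma^{-1}G(\xi)\}
$$
given $(Y,X)$. Estimating $\phi$ adds only a centered function of $\epsilon-\epsilon^r$, which does not change this conditional mean. For $\xi\ne0$, the factor in braces is a.s. nonzero. Finally, the norm of a nonzero centered Gaussian element of a separable Banach space has a continuous distribution function that is strictly increasing on $(0,\infty)$. This proves (b).

(c) Apply (b) with $P_\infty=P^0$ and $n_k=\lfloor(k\sup_\Pi|S_{P_k}|^2)^{-1}\rfloor$, and use $\alpha<\beta$. ∎

**Lemma C.2.** *For $P\in\mathcal A$, $\Delta=\Delta_P$ and every real $t$,*
$$
\frac1{CI}\le N(P)\le\frac C{|\phi(t)S_P(t)|^2}.
$$
*On $\mathcal A_0$, $I$ may be replaced by $I_0$.*

*Proof.* Define a law $P_0$ by $X\sim f_X$ and
$$
P_0(\cdot\mid x)=P(\cdot\mid x)-\frac{\Delta(x)}{2\tau}(Q_x^+-Q_x^-).
$$
By (2.3), this is a probability law with $P_0\le2P$. Its regression function is $m-\Delta$, so $P_0\in\mathcal P_0$.

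Let $Y^\pm=\kappa(X+\eta Z)+\zeta\pm\tau$ and $h_\pm=\mathbb E[\Delta(X)\mid Y^\pm,W]$. With respect to a common dominating measure, let $p_\pm$ be the density of $(Y^\pm,W)$. Let $p$ and $p_0$ be the densities of $(Y,W)$ under $P$ and $P_0$. Then
$$
p-p_0=\frac{h_+p_+-h_-p_-}{2\tau},\qquad p\ge\eta(p_++p_-).
$$
The Cauchy–Schwarz and Jensen inequalities give
$$
\chi^2:=\int\frac{(p-p_0)^2}p\le\frac1{4\eta\tau^2}\int(h_+^2p_++h_-^2p_-)\le\frac I{2\eta^3}.
$$
If $\kappa=0$, then $h_\pm=\mathbb E[\Delta(X)|W]$, which gives $I_0$ in place of $I$. By Pinsker's inequality, a test with level $\alpha$ and power $\beta$ requires $2(\beta-\alpha)^2\le n\chi^2$. This proves the lower bound.

For the upper bound, put $\psi(w)=e^{\mathrm iwt}-\phi(t)G(t)^\top\Sigma^{-1}a(w;0)$. Under any $P'\in\mathcal P$, the variable $Y\psi(W)$ has mean $\phi(t)S_{P'}(t)$. Its second moment is at most $C$, uniformly in $t$. Reject when its sample mean exceeds $|\phi(t)S_P(t)|/2$ in modulus, and apply Chebyshev's inequality. ∎

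**Lemma C.3.** *Let $|\Delta|\le2$ and $0<\delta<1/2$.*

*(a) $I\le C\big\{\iint|S(t+t')\phi(t)|^2e^{-\eta^2t'^2}\,dt\,dt'\big\}^{1/2-\delta}$.*

*Suppose further that $1/\gamma<\nu<\omega$. Then:*

*(b) $I\le CD_\nu^{1-\delta}$.*

*(c) If $\epsilon$ is a normal scale mixture, then $I\le CD_\nu^2$.*

*(d) If $\epsilon\sim N(0,\sigma^2)$, then $I_0\le C\sum_j\mu_j^2/(j!\,\sigma^{2j})$.*

*Proof.* (a) Let $f$ be the density of $(W,X+\eta Z)$, and let $p=f\cdot\mathbb E[\Delta(X)\mid W,X+\eta Z]$. Then $|p|\le2f$ and $I\le2\|p\|_1$. Since $f$ has all moments, splitting the integral at the square $[-R,R]^2$ gives
$$
\|p\|_1\le2R\|p\|_2+C_lR^{-l}\qquad\text{for every }l.
$$
Optimizing over $R$, with $l$ large, and using $\|p\|_1\le2$, we get $\|p\|_1\le C\|p\|_2^{1-2\delta}$. The Fourier transform of $p$ is $S(t+t')\phi(t)e^{-\eta^2t'^2/2}$, so (a) follows from Plancherel's identity.

For the remaining parts, fix $\nu'$ with $1/\gamma<\nu'<\nu$. Then $1/2<\nu'<1$, $q>2$, and $|\phi(t)|\le C\exp(-|t|^{1/\nu'})$.

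(b) The $L^2(\mathbb R^2)$ norm of $(t+t')^j\phi(t)e^{-\eta^2t'^2/2}$ is at most $C^{j+1}j^{\nu'j}\le Cj^{\nu j}$. Insert $|S(\xi)|\le\sum_j|\mu_j||\xi|^j/j!$ into (a), with $\delta/2$ in place of $\delta$, and use Minkowski's inequality.

(d) Let $\varphi_v$ be the $N(0,v)$ density, and let $X'$ be an independent copy of $X$. Jensen's inequality gives $\mathbb E\varphi_v(w-\tilde X)\ge\varphi_v(w)e^{-\operatorname{Var}X/(2v)}$. Also,
$$
\int\frac{\{\mathbb E[\Delta(X)\varphi_v(w-\tilde X)]\}^2}{\varphi_v(w)}\,dw=\mathbb E\big[\Delta(X)\Delta(X')e^{\tilde X\tilde X'/v}\big].
$$
Since $q>2$, we may expand the exponential term by term. This yields
$$
\mathbb E\big\{\mathbb E[\Delta(X)\mid X+\sqrt vZ]^2\big\}\le e^{\operatorname{Var}X/(2v)}\sum_j\frac{\mu_j^2}{j!\,v^j},\tag{C.1}
$$
which contains (d).

(c) Conditioning also on $A$ can only increase $I$. Given $A$, the pair $(W,X+\eta Z)$ is equivalent to one normal measurement of $X$ with variance $v$, where $1/v=1/A+\eta^{-2}$. Since $\phi(t)=\mathbb Ee^{-At^2/2}$, we have for $j\ge1$
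$$
\mathbb EA^{-j}=\frac1{(j-1)!}\int_0^\infty y^{j-1}\phi(\sqrt{2y})\,dy\le(Cj^{2\nu'-1})^j.
$$
The moments of $1/v$ obey the same bound. As $2\nu'-1<1$, all exponential moments of $1/v$ are finite. By the Cauchy–Schwarz inequality,
$$
\mathbb E\big[e^{\operatorname{Var}X/(2v)}v^{-j}\big]\le C^{j+1}j^{(2\nu'-1)j}\le Cj^{2\nu j}/j!.
$$
Averaging (C.1) over $A$ gives $I\le C\sum_j(\mu_jj^{\nu j}/j!)^2\le CD_\nu^2$. ∎

**Lemma C.4.** *Let $|\Delta|\le2$, let $J$ be a nondegenerate compact interval, and let $0\le\lambda\le\nu<\omega$. Suppose that $\|S(k^\lambda\,\cdot)\|_{L^2(J)}\le C^k\varepsilon$ for all $k\ge1$. Then, for $j<k$,*
$$
\frac{|\mu_j|\,k^{\lambda j}}{j!}\le C^k\big\{\varepsilon+k^{-(\omega-\lambda)k}\big\}.\tag{C.2}
$$
*Furthermore, $D_\nu\le C\varepsilon^{(\omega-\nu)/(\omega-\lambda)-\delta}$ for every small $\delta>0$.*

*Proof.* By (A.2), the $L^2(J)$ norm of the polynomial $\sum_{j<k}\mu_j(\mathrm ik^\lambda\xi)^j/j!$ is bounded by the right-hand side of (C.2). The coefficient bound in (F2) gives (C.2).

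Split the sum defining $D_\nu$ at $k$. For $j<k$, use (C.2) and $j^{\nu j}k^{-\lambda j}\le k^{(\nu-\lambda)k}$. For $j\ge k$, (A.1) bounds the sum by
$$
2\sum_{j\ge k}(Cj^{\nu-\omega})^j\le C^kk^{-(\omega-\nu)k}.
$$
Hence
$$
D_\nu\le C^kk^{(\nu-\lambda)k}\big\{\varepsilon+k^{-(\omega-\lambda)k}\big\}.
$$
Choose the least $k$ with $k^{-(\omega-\lambda)k}\le\varepsilon$. As $\varepsilon\to0$, we have $k\log k\sim\log(1/\varepsilon)/(\omega-\lambda)$ and $C^k=\varepsilon^{-o(1)}$. This proves the claim for small $\varepsilon$. For other values of $\varepsilon$ it holds because $D_\nu\le C$ by (A.1). ∎

**Lemma C.5.** *Let $f_X$ be as in Theorem 3.4, and let $\delta>0$. For all large $k$:*

*(a) Every $\Delta$ with $\|\Delta^{(s)}\|_X\le L$ is within $(1+\delta)(\ell/k)^s(L+C_\delta\|\Delta\|_X)$ of a polynomial of degree below $k$, in the norm $\|\cdot\|_X$.*

*(b) There are functions $\Delta_k$, orthogonal in $L^2(f_X)$ to all such polynomials, with $\|\Delta_k^{(s)}\|_X=L$, $\|\Delta_k\|_X\ge(1-\delta)L(\ell/k)^s$ and $\sup|\Delta_k|\to0$.*

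*Proof.* Rescale the support to $[-1,1]$, so that $\ell=1$.

(a) For a small $\delta'>0$, choose a positive polynomial $p$ with $1\le p^2f_X\le1+\delta'$. Leibniz's rule and the interpolation inequality for intermediate derivatives give
$$
\|(\Delta/p)^{(s)}\|_2\le(1+\delta')L+C_{\delta'}\|\Delta\|_X.
$$
Use (F5) to approximate $\Delta/p$ by a polynomial $Q$ of degree below $k-\deg p$. The claim follows from $\|\Delta-pQ\|_X\le(1+\delta')^{1/2}\|\Delta/p-Q\|_2$.

(b) Fix an integer $l\ge s$ and let $p_k=(1-x^2)^lJ_k^{(l)}$. Then $p_k/f_X$ has the required orthogonality. Put
$$
c_l=\frac1\pi\int_{-1}^1\frac{(1-x^2)^{l-1/2}}{f_X(x)}\,dx .
$$
By (F4), $\int(p_k^{(j)})^2/f_X\sim k^{2j}c_{l-j}$ for $j\le s$. Leibniz's rule then gives $\|(p_k/f_X)^{(j)}\|_X^2\sim k^{2j}c_{l-j}$.

Let $\Delta_k$ be the multiple of $p_k/f_X$ with $\|\Delta_k^{(s)}\|_X=L$. Then
$$
\|\Delta_k\|_X\sim Lk^{-s}(c_l/c_{l-s})^{1/2}.
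$$
As $l\to\infty$, the integrand of $c_l$ concentrates at zero, so $c_l/c_{l-s}\to1$. A large $l$ therefore gives the stated lower bound. Finally, $\Delta_k$ vanishes at the endpoints, so
$$
\sup|\Delta_k|^2\le2\|\Delta_k\|_2\|\Delta_k'\|_2=O(k^{1-2s})\to0.\qquad∎
$$
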